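\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}

\title[Treatment effects without a common control variable]{Identification of Treatment Effects without a Common Control Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose an outcome is a linear combination of $J$ known functions of a treatment, with heterogeneous coefficients. Given a control variable, Newey and Stouli show that the average structural function is identified exactly when the second moment matrix of these functions is conditionally nonsingular. We drop the assumption that a control variable exists and allow first-stage heterogeneity of any dimension. When different instrument values call for different control variables, we give a necessary and sufficient range condition that has their theorem as a special case. For polynomials and other Chebyshev systems, we then show that the control variable is itself necessary. With $J$ instrument values this holds for every first stage. With any finite number of values and continuous heterogeneity, generically no average effect is identified unless $J$ of the values share a control variable. Finally, when the instrument may change treatment ranks by $\delta$, we find the maximal width of the identified set up to factors that depend only on $J$. For analytic first stages the width is a power of $\delta$, determined by the order to which the conditional second moment matrix degenerates.
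\end{abstract}

\maketitle

{\small\noindent\textsc{Keywords:} Identification; Conditional nonsingularity; Heterogeneous coefficients; First-stage heterogeneity; Rank invariance; Discrete instruments.\par}

\section{Introduction}

People differ in how they respond to a treatment. They also differ in how their treatment responds to an instrument. A tuition subsidy can lead one student to overtake another in years of schooling, and an input price change can reorder firms by input use.

Control variables handle the first kind of heterogeneity well. Consider the model $Y=p(X)'\beta$, where $p(X)$ contains $J$ known functions of the treatment and $\beta$ is random. Florens, Heckman, Meghir and Vytlacil (2008) and Masten and Torgovitsky (2016) gave sufficient conditions for identification of average effects in models of this kind. Newey and Stouli (2025, Theorems 3 and 4) proved that, given a control variable $V$, the average structural function (ASF) is identified if and only if $E[p(X)p(X)'\mid V]$ is almost surely nonsingular. Their Theorem 9 deduces an order condition: a discrete instrument must take at least $J$ values.

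These results restrict the second kind of heterogeneity. The control variable of Imbens and Newey (2009) is the conditional rank of the treatment, and it is justified by assuming that the instrument leaves each individual's rank unchanged. Kasy (2011) showed that control variables generally fail to exist when first-stage heterogeneity is multidimensional. That leaves open whether the ASF can be identified by some other argument. Hoderlein, Holzmann and Meister (2017) obtained a negative answer for the system of two linear equations with random coefficients.

In this paper we study identification for general first stages, without assuming that a control variable exists. We work throughout with known functions of the treatment. The other specification of Newey and Stouli, with known functions of the control variable, is not considered.

Our first contribution is a necessary and sufficient condition for identification when the data come from several regimes, each with its own control variable. A regime may be a single instrument value. The vector that defines the effect must be a sum of vectors in the ranges of the conditional second moment matrices, one from each regime (Theorem \ref{t:range}). With one regime, requiring this for all effects is conditional nonsingularity. With several, the condition can hold although every matrix is singular everywhere.

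Second, we show that the control variable is necessary. With $J$ instrument values and no restriction on the first stage, the ASF is identified exactly when the $J$ potential treatments are distinct and each determines the set formed by all of them (Theorem \ref{t:just}). That set then serves as a control variable. With any finite number of values and continuous heterogeneity, the generic order condition is that $J$ values share a control variable (Theorem \ref{t:order}). Otherwise no average effect is identified, for an open and dense set of treatment distributions. These conclusions hold even if the first stage is known and the instrument is fully independent of all heterogeneity.

Third, we determine what remains when the control variable is almost valid. For any instrument, we find the maximal width of the identified set when ranks may move by $\delta$, up to factors depending only on $J$ (Theorem \ref{t:slip}). The width tends to zero with $\delta$ for all effects exactly under conditional nonsingularity. For analytic first stages we obtain its exact order (Theorem \ref{t:rate}). For example, with a binary instrument and a simple crossing of the two quantile functions, a lower bound $\rho$ on the rank correlation of the potential treatments gives a width of order $(1-\rho)^{1/5}$.

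Our starting point, Theorem \ref{t:dual}, is a duality argument of a familiar type; see Severini and Tripathi (2006), Mogstad, Santos and Torgovitsky (2018), Goff (2024), and especially Navjeevan, Pinto and Santos (2023). The compactness argument behind Theorem \ref{t:range} comes from additive regression (Breiman and Friedman, 1985). Other work relaxes the first stage with different aims. Dong and Lee (2023) identify weighted effects under either monotonicity or rank similarity. Han and Kaido (2024) derive bounds from set-valued control functions. Diegert, Masten and Poirier (2026) study sensitivity to exclusion and exogeneity. Departures from rank invariance of potential \emph{outcomes} are studied by Heckman, Smith and Clements (1997) and Masten and Poirier (2020). To our knowledge, Theorems \ref{t:range}--\ref{t:rate} are new.

Section \ref{s:model} sets out the model. Section \ref{s:id} derives the range condition, and Section \ref{s:disc} interprets it. Section \ref{s:tri} treats discrete instruments, Section \ref{s:slip} treats approximate control variables, and Section \ref{s:con} closes the paper. The Appendix contains the proofs.

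\section{Modeling framework}\label{s:model}

\subsection{Heterogeneous coefficients}

We observe an outcome $Y$ and a vector $S$ that contains the treatment $X$ and any instruments or covariates. The known function $p$ maps the treatment space $\mathcal X$ to $\R^J$, with $J\ge2$. Its first component is one, its values span $\R^J$, and $E|p(X)|^2<\infty$. We write $|\cdot|$ for the Euclidean norm and $e_j$ for the $j$th unit vector. The range of a matrix $A$ is $\Ran(A)$ and its Moore--Penrose inverse is $A^+$.

Let $\eta$ denote first-stage heterogeneity, of unrestricted dimension. A \emph{design} is a joint distribution of $(\eta,S)$. A \emph{structure} is a joint distribution of $(\beta,\eta,S)$ that satisfies the following condition.

\begin{ass}\label{a:model}
$Y=p(X)'\beta$, both $Y$ and $\beta$ are integrable, and $E[\beta\mid\eta,S]=b(\eta)$ for a function $b$ with $|b(\eta)|\le1$.
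\end{ass}

If $\eta=V$ is observed, this is the control variable model, with $E[Y\mid X,V]=p(X)'b(V)$. Here $\eta$ need not be recoverable from $S$. Any known bound on $b$ can be scaled to one. The bound serves to measure the size of identified sets, and Theorems \ref{t:range}--\ref{t:order} also hold without it.

\subsection{Average Structural Function}

The ASF of Blundell and Powell (2003) is $\mu(x)=p(x)'E[\beta]$. We study the effects
\[
\theta_c=c'E[\beta],\qquad c\in\R^J .
\]
The choice $c=p(x)$ gives $\mu(x)$, and $c=p(x)-p(\tilde x)$ gives an average treatment effect.

Assumptions on the first stage are described by a set $\cF$ of designs, all with the observed distribution of $S$. We suppose that $\cF$ is either a single design or closed under mixing. The latter means that if two designs are in $\cF$, so is the design in which a fair coin, included in $\eta$, chooses between them.

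Let $W_c(\cF)$ be the supremum of $|\theta_c-\tilde\theta_c|$ over pairs of structures that have designs in $\cF$ and the same distribution of $(Y,S)$. This is the maximal width of the identified set. We say that $\theta_c$ is \emph{identified} if $W_c(\cF)=0$. The ASF is identified if and only if every $\theta_c$ is.

When no set $\cF$ is named, the design is taken as known. This strengthens our necessity results, because they then apply to every set that contains the design.

\subsection{Triangular models}

In a triangular model $S=(X,Z)$, the instrument $Z$ is independent of $\eta$, and $X=h(Z,\eta)$. We write $X_z=h(z,\eta)$ for the potential treatments. No monotonicity is imposed on $h$.

\section{Identification}\label{s:id}

For a bounded weight function $w$, we have $E[w(S)Y]=E[E[w(S)p(X)\mid\eta]'b(\eta)]$. This moment is close to $\theta_c$ when the inner expectation is close to $c$. For a design $F$, define
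\[
D_c(F)=\inf_{w\text{ bounded}}E\bigl|c-E[w(S)p(X)\mid\eta]\bigr| .
\]

\begin{thm}\label{t:dual}
(i) Under Assumption \ref{a:model}, $W_c(\cF)=2\sup_{F\in\cF}D_c(F)$.

(ii) Suppose structures are also required to have $|\beta|\le1$ and $\beta$ independent of $S$ given $\eta$. Then the maximal width lies between $W_c(\cF)/(J+2)$ and $W_c(\cF)$.
\end{thm}

By part (ii), full independence of $(\beta,\eta)$ and $Z$ changes none of the identification conditions or orders of magnitude below.

When $\eta=V$ is observed, put $\Xi(V)=E[p(X)p(X)'\mid V]$. Lemma \ref{l:dual} in the Appendix gives
\begin{equation}\label{e:ns}
D_c(F)=E\bigl[\dist\{c,\Ran(\Xi(V))\}\bigr].
\end{equation}
This vanishes for every $c$ exactly under conditional nonsingularity, which is the result of Newey and Stouli. We now obtain an explicit condition when no single control variable is available.

\begin{ass}\label{a:reg}
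There are a function $K$ of $S$ and functions $V_1,\dots,V_G$ of $\eta$ such that:
\begin{itemize}
\item[(a)] $K$ is independent of $\eta$ and has support $\{1,\dots,G\}$;
\item[(b)] on the event $K=k$, the variable $V_k$ is a function of $S$, and $S$ is independent of $\eta$ given $V_k$;
\item[(c)] for $k\ne l$, the distribution of $(V_k,V_l)$ has a density $f_{kl}$ with respect to the product of its marginals.
\end{itemize}
\end{ass}

Thus $V_k$ is a control variable within regime $k$ only. With a discrete instrument, (a) and (b) always hold for $K=Z$ and $V_z=X_z$. Instrument values between which ranks are preserved should be merged into one regime. Part (c) concerns pairs only. It permits two-dimensional $\eta$ with any number of regimes.

Let $\Xi_k(v)=E[p(X)p(X)'\mid K=k,V_k=v]$ and $m_k(v)=E[p(X)E[Y\mid S]\mid K=k,V_k=v]$. Let $\cA$ be the space of tuples $(a_1,\dots,a_G)$ of square integrable $\R^J$-valued functions for which $\sum_ka_k(V_k)$ is almost surely constant.

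\begin{thm}\label{t:range}
Suppose Assumptions \ref{a:model} and \ref{a:reg} hold and the densities $f_{kl}$ are bounded. Then $\cA$ is finite-dimensional. The effect $\theta_c$ is identified if and only if there is $(a_1,\dots,a_G)\in\cA$ such that, with probability one,
\begin{equation}\label{e:range}
c=\sum_{k=1}^Ga_k(V_k),\qquad a_k(V_k)\in\Ran(\Xi_k(V_k))\quad\text{for each }k .
\end{equation}
In that case
\begin{equation}\label{e:formula}
\theta_c=\sum_{k=1}^GE\bigl[a_k(V_k)'\,\Xi_k(V_k)^+m_k(V_k)\bigr].
\end{equation}
\end{thm}

Formula (\ref{e:formula}) requires no assumption on densities. It is valid simultaneously for all designs that satisfy Assumption \ref{a:reg}(a)--(b) and (\ref{e:range}) with the same functions $a_k$.

\section{Discussion of the range condition}\label{s:disc}

\subsection{Regimes with no additive relation}

The space $\cA$ depends only on the joint distribution of the control variables. Its nonconstant elements are exact additive relations among them, called concurvity by Buja, Hastie and Tibshirani (1989). Without such relations, pooling the regimes identifies only sums of effects that they identify separately. Let $\mathcal I_k$ be the subspace of vectors that belong to $\Ran(\Xi_k(V_k))$ with probability one.

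\begin{cor}\label{c:pool}
Under the conditions of Theorem \ref{t:range}, suppose $(V_1,\dots,V_G)$ has a positive density with respect to the product of its marginals. Then $\theta_c$ is identified if and only if $c\in\mathcal I_1+\dots+\mathcal I_G$.
\end{cor}

\subsection{Identification when every matrix is singular}

When $\eta$ has fewer dimensions than there are regimes, additive relations can exist and can identify the whole ASF.

\begin{example}\label{x:lin}
Let $p(x)=(1,x,\dots,x^{J-1})'$ and $X_z=\alpha_z+\lambda_z'\eta$, with $\eta\in\R^d$ and finitely many values of $z$. With $K=Z$, each $\Xi_z$ has rank one. Suppose no nonzero polynomial of degree at most $J-1$ vanishes at all the points $(\alpha_z,\lambda_z)$. Then for each $x$ there are numbers $u_z$ with $\sum_zu_zg(\alpha_z,\lambda_z)=g(x,0)$ for every polynomial $g$ of degree at most $J-1$. Hence $\sum_zu_zp(X_z)=p(x)$, which is (\ref{e:range}), and $\mu(x)=\sum_zu_zE[Y\mid Z=z]$.

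One instance is $J=2$ and $X=\eta_1Z+\eta_2Z^2+Z^3$, with $Z\in\{1,2,3,4\}$ and $\eta$ uniform on the unit square. Here ranks are preserved between no two instrument values.
\end{example}

As in Heckman and Vytlacil (1998), this argument relies on a homogeneous part of the first stage. Theorem \ref{t:order} shows that such examples are exceptional.

\section{Identification in triangular models}\label{s:tri}

We now consider a scalar treatment and a discrete instrument.

\begin{ass}\label{a:cheb}
The model is triangular, $\mathcal X\subset\R$, and $Z$ takes the values $1,\dots,M$ with probabilities $\pi_z>0$. The values of $p$ at any $J$ distinct points of $\mathcal X$ are linearly independent.
\end{ass}

The last condition says that $p$ is a Chebyshev system. It holds for $p(x)=(1,x,\dots,x^{J-1})'$.

\subsection{The minimal number of instrument values}

The next result places no restriction on the first stage. The treatment may be continuous, discrete or mixed.

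\begin{thm}\label{t:just}
Suppose Assumptions \ref{a:model} and \ref{a:cheb} hold and $M\le J$. The ASF is identified if and only if
\begin{itemize}
\item[(a)] $M=J$ and $X_1,\dots,X_J$ are distinct with probability one, and
\item[(b)] for each $z$, the unordered set $V=\{X_1,\dots,X_J\}$ is almost surely a function of $X_z$.
\end{itemize}
\end{thm}

Under (b), $V$ is a function of $(X,Z)$. Reweight the population so that $Z$ is uniform. Given $\eta$, the treatment is then uniform on the $J$ points of $V$, so $X$ is independent of $\eta$ given $V$. Thus $V$ is a control variable in the reweighted population, and (a) is conditional nonsingularity given $V$. The control variable, which Newey and Stouli assume, is therefore implied by identification when their order condition holds with equality.

\subsection{A general order condition}

We next allow any finite $M$.

\begin{ass}\label{a:group}
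$\mathcal X=[0,1]$ and $p$ is continuous. The instrument values are partitioned into $G$ groups, and $X_z=Q_z(V_k)$ for $z$ in group $k$. Each $V_k$ is a function of $\eta$ and is uniform on $[0,1]$. Each pair $(V_k,V_l)$ with $k\ne l$ has a Lebesgue density. Each $Q_z:[0,1]\to[0,1]$ is continuous and strictly increasing.
\end{ass}

Here $Q_z$ is the observed quantile function of $X$ given $Z=z$. Ranks are preserved within groups and reshuffled continuously across groups. For example, let $X_z$ be increasing in an index $\lambda_z'\eta$, where $\eta$ has a density and each $\lambda_z$ has a positive first component. The groups then collect the values of $z$ with proportional $\lambda_z$. The densities in Assumption \ref{a:group} need not be bounded.

Let $\cQ$ be the set of all such tuples $Q=(Q_1,\dots,Q_M)$, with the uniform metric. Let $M^*$ be the size of the largest group.

\begin{thm}\label{t:order}
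Suppose Assumptions \ref{a:model}, \ref{a:cheb} and \ref{a:group} hold, and fix the distribution of $(\eta,V_1,\dots,V_G)$.
\begin{itemize}
\item[(i)] If $M^*\ge J$, the ASF is identified for all $Q$ in a dense $G_\delta$ subset of $\cQ$.
\item[(ii)] If $M^*<J$, then for all $Q$ in an open and dense subset of $\cQ$, no effect $\theta_c$ with $c\ne0$ is identified.
\end{itemize}
\end{thm}

Part (i) is conditional nonsingularity within one group, and the new content is part (ii). The order condition $M\ge J$ of Newey and Stouli becomes $M^*\ge J$. Generically, no finite number of additional small groups makes up for the lack of one group of size $J$. The instance in Example \ref{x:lin}, with $X$ rescaled to $[0,1]$, shows that (ii) cannot be extended to every $Q$.

\begin{rem}\label{r:interior}
Failure of identification is not confined to special outcome distributions. Suppose $D_c(F)>0$. Take any structure with design $F$ in which $|\beta|\le1$, $\beta$ is independent of $S$ given $\eta$, and the density of $\beta$ given $\eta$ is bounded away from zero on a fixed ball. The proof of Theorem \ref{t:dual}(ii) gives an observationally equivalent structure with a different $\theta_c$.
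\end{rem}

\section{Approximate control variables}\label{s:slip}

Since point identification depends so heavily on preservation of ranks, it is useful to know the cost of a small violation. Consider a triangular model with an arbitrary instrument, discrete or continuous. Let $X$ be scalar and continuously distributed given $Z=z$, with quantile function $Q_z$. Then $X_z=Q_z(V_z)$, where the rank $V_z$ is a uniformly distributed function of $\eta$.

Fix $r\in[1,\infty]$ and write $\|\cdot\|_r$ for the $L^r$ norm. Let $\cF_\delta$ be the set of triangular designs with the observed distribution of $(X,Z)$ such that, for some function $V$ of $\eta$ that is uniform on $[0,1]$,
\[
\|V_z-V\|_r\le\delta\qquad\text{for every }z .
\]
This set is closed under mixing. The case $\delta=0$ is the first stage used by Newey and Stouli. Write
\[
P_z(v)=p(Q_z(v)),\qquad\Xi(v)=E[P_Z(v)P_Z(v)'] .
\]
Thus $\Xi(v)$ is their conditional second moment matrix, computed from the observed rank $F_{X\mid Z}(X\mid Z)$.

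Let $\omega_c(\delta)$ be the supremum of $\int_0^1c'g(v)\,dv$ over measurable $\R^J$-valued functions $g(v)$ and $T_z(v)$ such that
\begin{equation}\label{e:omega}
\begin{gathered}
|g|\le1,\qquad T_z\text{ is $1$-Lipschitz},\qquad T_z(0)=T_z(1)=0,\qquad\|T_z\|_r\le\delta,\\
P_z(v)'\{g(v)-\dot T_z(v)\}=0\quad\text{for almost every }(z,v).
\end{gathered}
\end{equation}
A dot denotes the derivative in $v$. The function $g$ is a change in the mean coefficients. It is concealed from the data by moving individuals across ranks, and $T_z(v)$ is the net amount of coefficients carried across rank $v$. The quantity $\omega_c(\delta)$ depends only on the distribution of $(X,Z)$.

\begin{thm}\label{t:slip}
Under Assumption \ref{a:model}, for every $c$ and every $\delta\ge0$,
\[
\frac{2}{J+1}\,\omega_c(\delta)\le W_c(\cF_\delta)\le6\,\omega_c(\delta).
\]
Moreover,
\[
\lim_{\delta\downarrow0}W_c(\cF_\delta)=W_c(\cF_0)=2\int_0^1\dist\{c,\Ran(\Xi(v))\}\,dv .
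\]
\end{thm}

Conditional nonsingularity is therefore necessary and sufficient for the maximal width to vanish with the violation, for all effects. The proof adapts the familiar comparison between transport distances and negative Sobolev norms; see Peyre (2018).

The speed at which the width vanishes depends on isolated points of singularity, which the almost sure condition ignores. Suppose $Z$ has finite support, each $P_z$ is real analytic on a neighborhood of $[0,1]$, and $\Xi(v)$ is nonsingular almost everywhere. Then $\Xi$ is singular at finitely many points of $[0,1]$, and at each of them its smallest eigenvalue has a zero of even order. Let $2\kappa$ be the largest of these orders, with $\kappa=0$ if there is no singular point.

\begin{thm}\label{t:rate}
Suppose Assumption \ref{a:model} and the conditions of the preceding paragraph hold, and no $P_z$ is constant. Then, as $\delta\downarrow0$,
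\[
\sup_{|c|=1}W_c(\cF_\delta)\asymp
\begin{cases}
\delta,&\kappa=0,\\
\delta^{1/(\kappa+1+1/r)},&\kappa\ge1,
\end{cases}
\]
where $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity.
\end{thm}

\begin{example}
Let $p(x)=(1,x)'$ and let $Z$ be binary, with $Q_1(v)=v$ and $Q_2(v)=1/4+v/2$. Then $\det\Xi(v)$ is proportional to $(v-1/2)^2$, so $\kappa=1$. The width is of order $\delta^{1/2}$ if no rank moves by more than $\delta$, and of order $\delta^{1/3}$ if ranks move by at most $\delta$ on average. Spearman's correlation between $X_1$ and $X_2$ equals $1-6E[(V_1-V_2)^2]$. Taking $r=2$, a lower bound $\rho$ on this correlation gives a width of order $(1-\rho)^{1/5}$.
\end{example}

\section{Conclusion}\label{s:con}

Conditional nonsingularity is the one-regime case of a range condition that does not require a common control variable. With a discrete instrument and continuous first-stage heterogeneity, that condition generically holds only if $J$ instrument values share a control variable. When ranks are only approximately preserved, the conditional second moment matrix determines whether the identified set shrinks to a point and, for analytic first stages, how quickly it does so.

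\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{t:dual}}

Call a bounded $\R^J$-valued function $\Delta(\eta)$ a \emph{null direction} if $p(X)'E[\Delta(\eta)\mid S]=0$ almost surely.

\begin{lem}\label{l:dual}
$D_c(F)=\max\{E[c'\Delta(\eta)]:\Delta\text{ is a null direction},\ |\Delta|\le1\}$. If $\eta=V$ is a function of $S$, then (\ref{e:ns}) holds.
\end{lem}

\begin{proof}
$D_c(F)$ is the distance in $L^1$ from the constant $c$ to the linear space of functions $E[w(S)p(X)\mid\eta]$. By the Hahn--Banach theorem, it equals the maximum of $E[c'\Delta]$ over those $\Delta$ with $|\Delta|\le1$ that annihilate this space. Annihilation means $E[w(S)p(X)'\Delta(\eta)]=0$ for all bounded $w$, that is, $\Delta$ is a null direction.

If $\eta=V$ is a function of $S$, the null directions satisfy $p(X)'\Delta(V)=0$, or equivalently $\Xi(V)\Delta(V)=0$. The maximum of $c'u$ over vectors $u$ in the null space of $\Xi(V)$ with $|u|\le1$ is $\dist\{c,\Ran(\Xi(V))\}$. It is attained by the normalized projection of $c$ on that null space, which is measurable in $V$.
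\end{proof}

Part (i). Take two observationally equivalent structures with mean coefficients $b$ and $\tilde b$. If $\cF$ is a single design, let $\Delta=(b-\tilde b)/2$. Otherwise mix the two designs, and let $\Delta=b$ on heads and $\Delta=-\tilde b$ on tails. The coin is independent of $S$, because both designs give $S$ the same distribution. In either case $p(X)'E[\Delta\mid S]$ is half the difference between the two regressions of $Y$ on $S$, which is zero. Also $E[c'\Delta]=(\theta_c-\tilde\theta_c)/2$. Lemma \ref{l:dual} gives $W_c(\cF)\le2\sup_FD_c(F)$.

Conversely, fix $F\in\cF$ and let $\Delta$ attain the maximum in Lemma \ref{l:dual}. For each of the choices $b=\Delta$ and $b=-\Delta$, let $Y$ take the two values $\pm|p(X)|$, with mean $p(X)'b(\eta)$ given $(\eta,S)$. Put $\beta=b(\eta)+\{Y-p(X)'b(\eta)\}e_1$. Assumption \ref{a:model} holds, since $p(X)'e_1=1$. In both structures $E[Y\mid S]=0$, so the two values of $Y$ are equally likely given $S$. The structures are therefore observationally equivalent, and their effects differ by $2D_c(F)$.

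Part (ii). The upper bound holds because the set of structures is smaller. For the lower bound, take the same $\Delta$. Given $(\eta,S)$, let $\beta$ have density $u\mapsto1\pm\Delta(\eta)'u$ with respect to the uniform distribution on the unit ball. That distribution has second moment matrix $I/(J+2)$, so $\theta_c=\pm D_c(F)/(J+2)$.

Given $S$ alone, the density is $1\pm\gamma'u$, where $\gamma=E[\Delta\mid S]$ is orthogonal to $p(X)$. If $\gamma\ne0$, reflection in the hyperplane orthogonal to $\gamma$ preserves the uniform distribution and $p(X)'u$, and changes the sign of $\gamma'u$. Hence the term $\pm\gamma'u$ does not affect the distribution of $Y$ given $S$. The two structures are observationally equivalent.

For Remark \ref{r:interior}, let the ball have center $u_0$, and add $\epsilon\Delta(\eta)'(u-u_0)$ to the conditional density on the ball, for small $\epsilon>0$. The same reflection, centered at $u_0$, shows that the distribution of $(Y,S)$ is unchanged. The effect changes by a positive multiple of $D_c(F)$. \qed

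\subsection{Proof of Theorem \ref{t:range}}

By Assumption \ref{a:reg}(a)--(b), for any integrable $\Delta(\eta)$,
\begin{equation}\label{e:cond}
E[\Delta\mid S]=E[\Delta\mid V_k]\quad\text{on the event }K=k .
\end{equation}
Let $\Pi_k(v)=\Xi_k(v)^+\Xi_k(v)$ be the orthogonal projector on $\Ran(\Xi_k(v))$. Squaring $p(X)'E[\Delta\mid V_k]$ and conditioning on $K=k$ and $V_k$ shows that a bounded $\Delta$ is a null direction if and only if
\begin{equation}\label{e:normal}
\Pi_k(V_k)E[\Delta\mid V_k]=0\quad\text{almost surely, for every }k .
\end{equation}

\emph{Sufficiency.} Let $q_k(V_k)=E[b(\eta)\mid V_k]$. By (\ref{e:cond}), $m_k=\Xi_kq_k$. Under (\ref{e:range}), $a_k'\Xi_k^+m_k=a_k'\Pi_kq_k=a_k'q_k$. The right side of (\ref{e:formula}) is therefore $\sum_kE[a_k(V_k)'b(\eta)]=\theta_c$.

\emph{Dimension of $\cA$.} Let $H$ be the direct sum of the spaces of square integrable $\R^J$-valued functions of $V_k$, for $k=1,\dots,G$. Define $La=\sum_ka_k(V_k)$ for $a\in H$. Then
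\[
(L^*La)_k=a_k(V_k)+\sum_{l\ne k}E[a_l(V_l)\mid V_k].
\]
Each conditional expectation is an integral operator with bounded kernel $f_{kl}$, and hence is compact. So $L^*L$ is the identity plus a compact operator, and $\ker L=\ker L^*L$ is finite-dimensional. The space $\cA$ is the preimage under $L$ of the constants, so it is finite-dimensional too.

\emph{Necessity.} Let $H_0$ be the closed subspace of $H$ on which $\Pi_ka_k=a_k$ for all $k$, and let $L_0$ be the restriction of $L$ to $H_0$. Again $L_0^*L_0$ is the identity plus a compact self-adjoint operator. It is therefore bounded below on the orthogonal complement of its kernel, and $L_0$ has closed range.

It follows that some $a\in H_0$ minimizes $E|c-La|^2$. The residual $\Delta=c-La$ is orthogonal to the range of $L_0$, which is the statement (\ref{e:normal}). Equivalently,
\begin{equation}\label{e:backfit}
a_k(V_k)=\Pi_k(V_k)\Bigl\{c-\sum_{l\ne k}E[a_l(V_l)\mid V_k]\Bigr\}.
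\end{equation}
Since $|E[a_l(V_l)\mid V_k]|\le\|f_{kl}\|_\infty E|a_l(V_l)|$, each $a_k$ is bounded. Thus $\Delta$ is bounded and is a null direction. By orthogonality, $E[c'\Delta]=E|\Delta|^2$. If (\ref{e:range}) has no solution, this is positive. Lemma \ref{l:dual} and Theorem \ref{t:dual} then show that $\theta_c$ is not identified.

Every solution of (\ref{e:range}) satisfies (\ref{e:backfit}) and so is bounded. The sufficiency argument therefore also applies when $b$ is only integrable. \qed

\subsection{Proof of Corollary \ref{c:pool}}

A relation $\sum_ka_k(V_k)=c$ that holds almost surely also holds under the product of the marginals, because the density is positive. Under that measure the terms are independent and their sum has zero variance. So each $a_k$ is constant, and (\ref{e:range}) becomes $c\in\mathcal I_1+\dots+\mathcal I_G$. \qed

\subsection{Proof of Theorem \ref{t:just}}

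Let $P$ be the random $M\times J$ matrix with rows $p(X_z)'$. For any bounded $w$,
\[
E[w(X,Z)p(X)\mid\eta]=P'u,\qquad u_z=\pi_zw(X_z,z).
\]

Suppose the ASF is identified. By Theorem \ref{t:dual}, for each $j$ there is a sequence $u^{(n)}$, with $u_z^{(n)}$ a function of $X_z$, such that $P'u^{(n)}\to e_j$ in $L^1$. Along a subsequence the convergence is almost sure. So $e_j\in\Ran(P')$ almost surely for every $j$, and $P$ has rank $J$. This gives (a).

Along the same subsequence $u^{(n)}\to(P')^{-1}e_j$, so the $z$th coordinate of this limit is almost surely a function of $X_z$. As $j$ varies, these coordinates form the vector $\ell_z=P^{-1}e_z$. Hence $\ell_z$ is almost surely a function of $X_z$.

The function $x\mapsto p(x)'\ell_z$ vanishes at the $J-1$ potential treatments other than $X_z$. By Assumption \ref{a:cheb} it has no other zero, since $\ell_z\ne0$. So the Borel map $(X_z,V)\mapsto(X_z,\ell_z)$ is injective, where $V$ is coded as an increasing vector. An injective Borel map between Borel subsets of Euclidean spaces has a Borel inverse on its image. This gives (b).

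Conversely, suppose (a) and (b) hold, and put $u_z=c'\ell_z$, so that $P'u=c$. The vector $\ell_z$ is determined by $(X_z,V)$, and hence by $X_z$. The event $B_n=\{\max_z|u_z|\le n\}$ is determined by $V$, and hence by each $X_z$. Therefore $w_n(X_z,z)=u_z1(B_n)/\pi_z$ defines a bounded weight function, and
\[
E[w_n(X,Z)Y]=E[c'b(\eta)1(B_n)]\to\theta_c .
\]
This identifies $\theta_c$ and uses only the integrability of $b$. \qed

\subsection{Proof of Theorem \ref{t:order}}

Assumption \ref{a:reg} holds with $K$ the group of $Z$, and $\Ran(\Xi_k(v))$ is the span of the vectors $p(Q_z(v))$ for $z$ in group $k$. We use two lemmas. The first finds a subpopulation to which Theorem \ref{t:range} applies.

\begin{lem}\label{l:prune}
There is an event $\cE$ of positive probability, determined by $(V_1,\dots,V_G)$, given which each pair $(V_k,V_l)$ with $k\ne l$ has a bounded density with respect to the product of its conditional marginals.
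\end{lem}

\begin{proof}
Let $\cE_0$ be the event that the Lebesgue density of each pair, evaluated at that pair, is at most $N$. Choose $N$ so that $\Pr(\cE_0)\ge1/2$, and let $\epsilon=1/(4G)$.

Given $\cE_n$, let $g_{k,n}$ be the Lebesgue density of the measure $B\mapsto\Pr(\cE_n,V_k\in B)$, and define
\[
B_{k,n}=\{v\in[0,1]:g_{k,n}(v)<\epsilon\},\qquad
\cE_{n+1}=\cE_n\cap\{V_k\notin B_{k,n}\text{ for all }k\}.
\]
Choose versions of $g_{k,n}$ that are nonincreasing in $n$, so that the sets $B_{k,n}$ increase. With $B_{k,-1}=\emptyset$,
\[
\Pr(\cE_n\setminus\cE_{n+1})\le\sum_k\Pr(\cE_n,\ V_k\in B_{k,n}\setminus B_{k,n-1})\le\epsilon\sum_k\mathrm{Leb}(B_{k,n}\setminus B_{k,n-1}).
\]
The sum over $n$ is at most $G\epsilon$. So $\cE=\bigcap_n\cE_n$ has probability at least $1/4$.

On $\cE$, the variable $V_k$ lies outside $\bigcup_nB_{k,n}$. Outside that set, the density $\lim_ng_{k,n}$ of $B\mapsto\Pr(\cE,V_k\in B)$ is at least $\epsilon$. The corresponding densities of pairs are at most $N$. The required density ratios are thus at most $N/\epsilon^2$.
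\end{proof}

\begin{lem}\label{l:generic}
Let $\nu$ be an atomless probability measure on $[0,1]$, and let $\mathcal B$ be a finite-dimensional subspace of $L^2(\nu;\R^J)$. Fix $m<J$ instrument values, labeled $1,\dots,m$. For all $Q$ in an open and dense subset of $\cQ$, no nonzero $a\in\mathcal B$ satisfies
\[
a(v)\in\operatorname{span}\{p(Q_1(v)),\dots,p(Q_m(v))\}\quad\text{for $\nu$-almost every }v .
\]
\end{lem}

\begin{proof}
Let $(\Phi_Qa)(v)$ be the vector of all minors of order $m+1$ of the matrix with columns $a(v),p(Q_1(v)),\dots,p(Q_m(v))$. This is a linear map from $\mathcal B$ to an $L^2(\nu)$ space, and it depends continuously on $Q$. Let $\mathcal N(Q)$ be its kernel. It contains every $a$ that satisfies the display. Since $\dim\mathcal N(Q)$ is upper semicontinuous, the set of $Q$ with $\mathcal N(Q)=\{0\}$ is open. We show that it is dense.

Let $O\subset\cQ$ be open and nonempty. The minimizers of $\dim\mathcal N$ over $O$ form an open set. So there is a minimizer $Q$ whose components are distinct polynomials, with positive derivatives on $[0,1]$ and values in $(0,1)$. Suppose $\mathcal N(Q)$ contains some $a\ne0$.

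Because $\nu$ is atomless and $\mathcal B$ is finite-dimensional, the operator norm of $1_I\Phi_Q$ tends to zero uniformly as the length of the interval $I$ tends to zero. Also, $\Phi_Q$ is bounded below on a complement of $\mathcal N(Q)$. Hence $1_{I^c}\Phi_Q$ has kernel exactly $\mathcal N(Q)$ for all short enough intervals $I$. Choose such an open interval on which $a$ is not almost everywhere zero.

Let $\chi$ be smooth, positive on $I$, and zero elsewhere. For $t\in\R^m$, obtain $Q^t$ by replacing $Q_z$ with $Q_z+t_z\chi$ for $z\le m$. For small $t$ we have $Q^t\in O$. Since $Q^t=Q$ outside $I$, we have $\mathcal N(Q^t)\subset\mathcal N(Q)$. Minimality makes this an equality, so $a\in\mathcal N(Q^t)$.

Consequently, for almost every $v\in I$, the points $x_z=Q_z(v)$ are distinct and $(\Phi_{Q^t}a)(v)=0$ for all small rational $t$. Fix such a $v$. Taking $t=0$ gives $a(v)=\sum_{z\le m}u_zp(x_z)$ for some numbers $u_z$. Now take $t$ nonzero in coordinate $z$ only. Then $a(v)$ is also in the span obtained by replacing $x_z$ with a new nearby point $\tilde x_z$. The $m+1\le J$ vectors $p(x_1),\dots,p(x_m),p(\tilde x_z)$ are linearly independent, so $u_z=0$. This holds for each $z$, so $a=0$ almost everywhere on $I$. That contradicts the choice of $I$.
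\end{proof}

Part (i). Take $J$ values in a group $k$. If their quantile functions are distinct at almost every $v$, then $\Xi_k(V_k)$ is almost surely nonsingular. Condition (\ref{e:range}) holds with $a_k=c$ and all other $a_l=0$, so the ASF is identified by (\ref{e:formula}). The Lebesgue measure of $\{v:Q_z(v)=Q_{\tilde z}(v)\}$ is upper semicontinuous in $Q$, so the set of such $Q$ is a $G_\delta$. It is dense because it contains every tuple of distinct polynomials in $\cQ$.

Part (ii). Condition on the event $\cE$ of Lemma \ref{l:prune}, which does not depend on $Q$. The resulting design satisfies the conditions of Theorem \ref{t:range}, with the same functions $\Xi_k$. Its space $\cA$ is finite-dimensional and does not depend on $Q$.

Apply Lemma \ref{l:generic} to each group $k$, with $\nu$ the distribution of $V_k$ given $\cE$ and $\mathcal B$ the space of $k$th components of elements of $\cA$. The intersection of the $G$ resulting sets is open and dense. For $Q$ in this intersection, the range restrictions in (\ref{e:range}) force every $a_k$ to vanish. So (\ref{e:range}) has no solution for $c\ne0$.

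By the proof of Theorem \ref{t:range}, the conditional design has a null direction $\Delta$ with $E[c'\Delta\mid\cE]>0$. Since $E[\Delta1(\cE)\mid S]=\Pr(\cE\mid S)E[\Delta\mid S,\cE]$, the function $\Delta1(\cE)$ is a null direction of the original design. By Lemma \ref{l:dual} and Theorem \ref{t:dual}, $\theta_c$ is not identified. \qed

\subsection{Proof of Theorem \ref{t:slip}}

\emph{Upper bound.} Let $F\in\cF_\delta$ and let $\Delta$ be a null direction with $|\Delta|\le1$. Put
\[
g(v)=E[\Delta\mid V=v],\qquad T_z(v)=E\bigl[\Delta\{1(V\le v)-1(V_z\le v)\}\bigr].
\]
Then $T_z$ is $2$-Lipschitz and vanishes at $0$ and $1$. Also $g(v)-\dot T_z(v)=E[\Delta\mid V_z=v]$. Since $Q_z$ is strictly increasing, observing $(X,Z)$ is the same as observing $(V_Z,Z)$. The definition of a null direction thus gives the second line of (\ref{e:omega}).

Let $s(v)=\Pr(V\le v<V_z)$. Both ranks are uniform, so also $s(v)=\Pr(V_z\le v<V)$, and $|T_z|\le2s$. If $r=\infty$, then $s\le\delta$. If $r<\infty$, note that $V_z-V\ge v-V$ on the event $V\le v<V_z$, and that $v-V$ has density at most one. Hence
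\[
E\bigl[|V_z-V|^{r-1}1(V\le v<V_z)\bigr]\ge\int_0^{s(v)}t^{r-1}dt=\frac{s(v)^r}{r}.
\]
Integrating over $v$ gives $\|s\|_r^r\le r\delta^r$. Since $r^{1/r}<3/2$, we have $\|T_z\|_r\le3\delta$ for every $r$.

Thus $(g/3,T/3)$ satisfies (\ref{e:omega}), and $E[c'\Delta]=\int c'g\le3\omega_c(\delta)$. Lemma \ref{l:dual} and Theorem \ref{t:dual} give the upper bound.

\emph{Lower bound.} Let $(g,T)$ satisfy (\ref{e:omega}). Take $\eta=(V,\xi)$, with $V$ uniform and $\xi$ independent of $V$. Let $\xi=0$ with probability $1/(J+1)$, and let $\xi$ equal each of $\pm e_1,\dots,\pm e_J$ with probability $1/\{2(J+1)\}$. Then $E[\xi]=0$ and $E[\xi\xi']=I/(J+1)$.

The map $v\mapsto v+\xi'T_z(v)$ is a continuous distribution function on $[0,1]$. Let $V_z$ be its quantile at level $V$, so that $V=V_z+\xi'T_z(V_z)$. Given $\xi$, the rank $V_z$ has density $1+\xi'\dot T_z$. It is therefore unconditionally uniform, and $\|V_z-V\|_r\le\|T_z\|_r\le\delta$. The design $X=Q_Z(V_Z)$ belongs to $\cF_\delta$.

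Let $\Delta=g(V)1(\xi=0)-\xi$, so that $|\Delta|\le1$. Since $V_z=V$ when $\xi=0$,
\[
E[\Delta\mid V_z=v]=\frac{g(v)}{J+1}-E\bigl[\xi\{1+\xi'\dot T_z(v)\}\bigr]=\frac{g(v)-\dot T_z(v)}{J+1}.
\]
By (\ref{e:omega}), $\Delta$ is a null direction. It has $E[c'\Delta]=\int c'g/(J+1)$. Lemma \ref{l:dual} and Theorem \ref{t:dual} give the lower bound.

\emph{Limit.} Let $F_0$ be the design with $\eta=V$ and $V_z=V$. It belongs to every $\cF_\delta$, and $D_c(F_0)=\int\dist\{c,\Ran(\Xi(v))\}dv$ by (\ref{e:ns}).

Fix a bounded $w$ and put $A(z,v)=w(Q_z(v),z)P_z(v)$. For $F\in\cF_\delta$,
\[
D_c(F)\le\int_0^1\bigl|c-E[A(Z,v)]\bigr|\,dv+E|A(Z,V_Z)-A(Z,V)| .
\]
The pairs $(Z,V_Z)$ and $(Z,V)$ have the same product distribution. For any $\epsilon>0$, the function $A$ is within $\epsilon$, in $L^1$ of that distribution, of a function that is Lipschitz in $v$ with a constant $\Lambda$ not depending on $z$. The last term is then at most $2\epsilon+\Lambda\delta$, uniformly over $\cF_\delta$.

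Let $\delta\downarrow0$, then $\epsilon\downarrow0$, and then take the infimum over $w$. This gives $\limsup_{\delta\downarrow0}W_c(\cF_\delta)\le2D_c(F_0)$. Since $2D_c(F_0)\le W_c(\cF_0)\le W_c(\cF_\delta)$, the result follows. \qed

\subsection{Proof of Theorem \ref{t:rate}}

By Theorem \ref{t:slip} it suffices to find the order of $\sup_{|c|=1}\omega_c(\delta)$. Constants $C$ do not depend on $\delta$, $h$ or the unit vector $c$. When $\kappa\ge1$, put
\[
h=\delta^{1/(\kappa+1+1/r)} .
\]
We use Rellich's theorem: a real symmetric matrix that depends analytically on a real parameter has, locally, analytic eigenvalues and an analytic orthonormal basis of eigenvectors (Kato, 1995, Section II.6). The eigenvalues of $\Xi$ are nonnegative on a neighborhood of $[0,1]$, so their zeros have even order, as stated in the text.

\emph{Upper bound.} Let $P(v)$ be the matrix with rows $P_z(v)'$, and let $u(v)=P(v)\{P(v)'P(v)\}^{-1}c$, so that $P'u=c$. Let $\chi:[0,1]\to[0,1]$ be Lipschitz and vanish near the singular points. Put $A_z=\chi u_zP_z$, so that $\sum_zA_z=\chi c$. If $(g,T)$ satisfies (\ref{e:omega}), then $A_z'g=A_z'\dot T_z$. Integration by parts and H\"older's inequality, with $1/r+1/r^*=1$, give
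\[
\int c'g=\int(1-\chi)c'g-\sum_z\int\dot A_z'T_z\le\int(1-\chi)+\delta\sum_z\|\dot A_z\|_{r^*} .
\]
If $\kappa=0$, take $\chi=1$ to obtain $\omega_c(\delta)\le C\delta$.

If $\kappa\ge1$, let $d(v)$ be the distance from $v$ to the singular points. The smallest eigenvalue of $P'P$ is at least that of $\Xi$, so $|u|\le Cd^{-\kappa}$. The entries of $u$ are ratios of analytic functions. Their poles thus have order at most $\kappa$, and $|\dot u|\le Cd^{-\kappa-1}$. Take $\chi=0$ where $d\le h$, $\chi=1$ where $d\ge2h$, and $\chi$ linear in $d$ in between. Then $|\dot A_z|\le Cd^{-\kappa-1}1(d\ge h)$, and
\[
\omega_c(\delta)\le C(h+\delta h^{-\kappa-1/r})=2Ch .
\]

\emph{Lower bound.} Let $R_z(v)$ be the orthogonal projector on the orthogonal complement of $P_z(v)$. The function $P_z$ is nonconstant and has first component one, so no nonzero vector is parallel to all its values. Hence $\int_0^1R_z$ is nonsingular. The bounded matrix function $\Gamma_z(v)=R_z(v)(\int_0^1R_z)^{-1}$ satisfies
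\[
P_z(v)'\Gamma_z(v)=0,\qquad\int_0^1\Gamma_z=I .
\]
Take $g=\delta c$, $T_z(0)=0$ and $\dot T_z=\delta(I-\Gamma_z)c$. After division by a constant, this pair satisfies (\ref{e:omega}) for all $\delta\le1$. So $\omega_c(\delta)\ge\delta/C$, which settles the case $\kappa=0$.

Now let $\kappa\ge1$, and let $v_0$ be a point where the smallest eigenvalue has a zero of order $2\kappa$. Suppose $v_0<1$; the case $v_0=1$ is symmetric. By Rellich's theorem there is an analytic unit vector $\psi(v)$ near $v_0$ with
\[
\sum_z\Pr(Z=z)\{P_z(v)'\psi(v)\}^2=O(|v-v_0|^{2\kappa}).
\]
Therefore $P_z(v)'\psi(v)=\tau_z(v-v_0)^\kappa+O(|v-v_0|^{\kappa+1})$ for some constants $\tau_z$.

Choose a bounded function $\varphi$ that vanishes outside $[0,1]$, with $\int\varphi(t)dt=1$ and $\int t^\kappa\varphi(t)dt=0$. Define
\[
g(v)=\varphi\Bigl(\frac{v-v_0}{h}\Bigr)\psi(v),\qquad f_z=P_z'g,\qquad\bar f_z=\int_0^1f_z .
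\]
Then $|f_z|\le Ch^\kappa$, and the vanishing moment of $\varphi$ gives $|\bar f_z|\le Ch^{\kappa+2}$.

Let $T_z(0)=0$ and $\dot T_z=f_ze_1-\bar f_z\Gamma_ze_1$. Then $T_z(1)=0$ and $P_z'\dot T_z=f_z=P_z'g$. Moreover $|T_z|\le Ch^{\kappa+1}$ on $[v_0,v_0+h]$, and $|T_z|\le Ch^{\kappa+2}$ elsewhere. So
\[
\|T_z\|_r\le Ch^{\kappa+1+1/r}=C\delta .
\]
Both $g$ and $\dot T_z$ are bounded, so $(g,T)$ satisfies (\ref{e:omega}) after division by a constant. For $c=\psi(v_0)$ we have $\int c'g=h+O(h^2)$. Hence $\omega_c(\delta)\ge h/C$ for small $\delta$. \qed

\section*{References}

{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt}
\item Blundell, R. and Powell, J. L. (2003). Endogeneity in nonparametric and semiparametric regression models. In \emph{Advances in Economics and Econometrics}, Vol. II, 312--357. Cambridge University Press.
\item Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \emph{Journal of the American Statistical Association} 80, 580--598.
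\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. \emph{Annals of Statistics} 17, 453--510.
\item Diegert, P., Masten, M. A. and Poirier, A. (2026). Assessing sensitivity to IV exclusion and exogeneity without first stage monotonicity. arXiv:2604.07604.
\item Dong, Y. and Lee, Y.-Y. (2023). Doubly robust identification of causal effects of a continuous treatment using discrete instruments. arXiv:2310.18504.
\item Florens, J.-P., Heckman, J. J., Meghir, C. and Vytlacil, E. (2008). Identification of treatment effects using control functions in models with continuous, endogenous treatment and heterogeneous effects. \emph{Econometrica} 76, 1191--1206.
\item Goff, L. (2024). When does IV identification not restrict outcomes? Working paper.
\item Han, S. and Kaido, H. (2024). Set-valued control functions. Working paper.
\item Heckman, J. J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments: accounting for heterogeneity in programme impacts. \emph{Review of Economic Studies} 64, 487--535.
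\item Heckman, J. J. and Vytlacil, E. (1998). Instrumental variables methods for the correlated random coefficient model. \emph{Journal of Human Resources} 33, 974--987.
\item Hoderlein, S., Holzmann, H. and Meister, A. (2017). The triangular model with random coefficients. \emph{Journal of Econometrics} 201, 144--169.
\item Imbens, G. W. and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77, 1481--1512.
\item Kasy, M. (2011). Identification in triangular systems using control functions. \emph{Econometric Theory} 27, 663--671.
\item Kato, T. (1995). \emph{Perturbation Theory for Linear Operators}. Springer.
\item Masten, M. A. and Poirier, A. (2020). Inference on breakdown frontiers. \emph{Quantitative Economics} 11, 41--111.
\item Masten, M. A. and Torgovitsky, A. (2016). Identification of instrumental variable correlated random coefficients models. \emph{Review of Economics and Statistics} 98, 1001--1005.
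\item Mogstad, M., Santos, A. and Torgovitsky, A. (2018). Using instrumental variables for inference about policy relevant treatment parameters. \emph{Econometrica} 86, 1589--1619.
\item Navjeevan, M., Pinto, R. and Santos, A. (2023). Identification and estimation in a class of potential outcomes models. Working paper.
\item Newey, W. K. and Stouli, S. (2025). Identification of treatment effects under limited exogenous variation. cemmap Working Paper CWP06/25; arXiv:1811.09837, first version 2018.
\item Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM: Control, Optimisation and Calculus of Variations} 24, 1489--1501.
\item Severini, T. A. and Tripathi, G. (2006). Some identification issues in nonparametric linear models with endogenous regressors. \emph{Econometric Theory} 22, 258--278.
\end{list}
}

\end{document}
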